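\documentclass[letterpaper,10pt,conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\rms}[1]{\|#1\|_{L^2}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Grad}{Grad}
\DeclareMathOperator{\Diff}{Diff}

\begin{document}

\title{\LARGE \bf Distributed Model-free Feedback Optimization:\\ The Sharp Communication Cost of Linear Objective Tracking}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
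In the distributed model-free controller of Wang, He, Belgioioso, Bolognani, and D\"orfler, $N$ agents perturb their inputs at random, track the global objective value through a consensus queue, and correlate the result with their own perturbations. We determine how much communication any redesign along these lines must use. We allow every linear tracker of the measured costs, with unlimited memory and coding across samples, and every linear rule for combining gradient estimates. The coefficients are common to all agents and depend on the network only through $N$ and a spectral bound $\sigma$. Gaussian perturbations are drawn afresh for each batch of measurements and are not correlated with later batches. For unconstrained, smooth, strongly convex problems with $N\ge3$, we prove that relative mean-square error $\epsilon$ takes
\[
(1+o(1))\,\frac{\ln^2(1/\epsilon)}{4\,\ln\frac{N+2}{N+1}\,\operatorname{arccosh}(1/\sigma)}
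\]
scalars per link in the worst case, as $\epsilon\to0$. The lower bound has a simple non-asymptotic form and holds for any number of plant measurements. It rules out a geometric worst-case rate at fixed bandwidth in this class. The matching controller stores a constant number of scalars per agent, and its leading term does not depend on the condition number.
\end{abstract}

\section{Introduction}
Online feedback optimization (OFO) drives a plant to an optimal steady state by running an optimization algorithm on live measurements \cite{Hauswirth}. Its model-free versions \cite{He} replace the plant sensitivity with zeroth-order gradient estimates \cite{NesterovSpokoiny,Residual}. In a networked plant, each agent controls one input and measures one cost, but that cost depends on all inputs. An agent therefore needs the average of the measured costs to estimate its partial derivative of the global objective.

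Tang, Ren, and Li \cite{Tang} supply this average by circulating a table with one entry per agent. Consensus on the costs, used in continuous time by Menon and Baras \cite{Menon}, avoids the table. Wang et al.\ \cite{Wang} give a discrete-time design in which every agent keeps a queue of $\tau$ past costs and averages it with its neighbors at each iteration. They bound the mean-square error by a geometric transient plus a residual term. To make the residual smaller than $\epsilon$, their analysis takes $\tau$ logarithmic in $1/\epsilon$ and a step size of order at most $\epsilon$. This leaves open whether a better tracker could give geometric convergence to the optimum with messages of fixed length.

First-order consensus optimization suggests that it could. There, increasing the number of consensus steps per iteration costs $O(\ln^2(1/\epsilon))$ rounds \cite{Berahas}, while methods with memory, such as EXTRA and gradient tracking, need only $O(\ln(1/\epsilon))$ \cite{EXTRA,QuLi}. The optimal number of rounds is linear in $\ln(1/\epsilon)$ and grows with the square root of the condition number \cite{Scaman,Kovalev}. Recent work counts transmitted scalars, giving lower bounds for nonconvex stochastic problems \cite{Tyurin} and methods with very short messages \cite{Cosmo,Rostami}. In these settings every agent holds a copy of the whole decision vector. In model-free OFO, an agent does not even know which perturbation produced the cost that it measures.

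In this paper, we show that the second logarithm cannot be removed from the architecture of \cite{Wang}, and we find its exact constant. We consider \emph{linear tracking controllers} (Definition~\ref{def:class}). They use fresh Gaussian perturbations, an arbitrary linear consensus protocol on the measured costs, and an arbitrary linear update, all with common coefficients tuned to a spectral bound $\sigma$. Put
\begin{equation}\label{eq:constants}
\beta=\ln\frac{N+2}{N+1},\qquad g=\operatorname{arccosh}\frac1\sigma ,
\end{equation}
so that $\beta\approx1/N$ for large $N$ and $g\approx\sqrt{2(1-\sigma)}$ for $\sigma$ near one. On unconstrained, smooth, strongly convex problems, every such controller that sends $n$ scalars per link has worst-case relative mean-square error at least
\[
\tfrac25\exp\big(-2\sqrt{\beta g n}\big).
\]
We then construct a controller in the class that attains this exponent up to a factor $1+o(1)$, for every fixed condition number. To our knowledge, no communication lower bound was previously available for this architecture.

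Several ingredients are classical. Polynomial arguments are standard for methods with preset coefficients \cite{Arjevani,Sarlette}, and we use the proof of the Bernstein--Walsh inequality \cite{Ransford}. Our controller uses Chebyshev consensus \cite{Scaman}, the increasing schedule of \cite{Berahas}, and gradient differences at an anchor point as in \cite{SVRG}. The main new step is a martingale of test vectors, playing the role of the score in a Cram\'er--Rao bound, that turns a determinant inequality for the tracker into a bound on the closed loop.

\section{Problem Formulation and Preliminaries}
We write $w(i)$ for the $i$-th entry of $w\in\R^N$, $\e_i$ for the standard basis vectors, $\odot$ for the entrywise product, and $J=\frac1N\one\one^\top$. For a random vector $X$, let $\rms{X}=(\E\|X\|^2)^{1/2}$. Throughout, $N\ge3$.

\subsection{Problem Formulation}
Agent $i$ chooses the entry $u(i)$ of the plant input $u\in\R^N$. Once the unknown steady-state map is substituted, its cost is a function $\Phi_i(u)$ of the whole input, called the reduced local objective in \cite{Wang}. Agent $i$ measures this value exactly. Starting from $u_0$, the agents seek the minimizer $u^*$ of
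\[
\Phi(u)=\frac1N\sum_{i=1}^N\Phi_i(u),\qquad u\in\R^N .
\]

\begin{assumption}\label{as:obj}
Each $\Phi_i$ is $L$-smooth and $m$-strongly convex. Moreover, $\|u_0-u^*\|\le R$ and $\|\nabla\Phi_i(u^*)\|\le2LR$ for all $i$.
\end{assumption}

\begin{assumption}\label{as:net}
The consensus matrix $W$ is symmetric and doubly stochastic, and $\|W-J\|\le\sigma$ for a given $\sigma\in(0,1)$. Distinct agents $i,j$ are neighbors if $W_{ij}>0$.
\end{assumption}

Let $\kappa=L/m$. The bounds involving $R$ hold on any given problem once $R$ is large enough. They replace the global Lipschitz condition of \cite{Wang}, which a strongly convex function on $\R^N$ cannot satisfy.

\subsection{Gradient Estimation by Linear Tracking}
\begin{definition}\label{def:class}
A \emph{linear tracking controller with $n$ exchanges} takes finitely many measurements, whose times are grouped into consecutive batches $\mathcal T_1,\dots,\mathcal T_K$, and obeys the rules below. All coefficients are deterministic scalars common to the agents. They may vary with time and depend on $N,m,L,R,\sigma$ and the target accuracy, but not otherwise on $W$ or the objectives.
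\begin{enumerate}
\item[(R1)] \emph{Exploration.} Batch $k$ has its own finite set of independent vectors $v_j\sim\mathcal N(0,I)$, $j\in\mathcal V_k$, where agent $i$ draws $v_j(i)$. At time $t\in\mathcal T_k$ the plant input is
\[
x_t=\bar u_t+\sum_{j\in\mathcal V_k}\delta_{tj}v_j,
\]
and agent $i$ measures $\varphi_t(i)=\Phi_i(x_t)$.
\item[(R2)] \emph{Communication.} In exchange $l\le n$, agent $i$ sends one scalar $z_l(i)$ to its neighbors and obtains $(Wz_l)(i)$. The vector $z_l$ is a linear combination of the available $\varphi_t$ and of $Wz_1,\dots,Wz_{l-1}$. An \emph{output} is any linear combination $c$ of the $\varphi_t$ and the $Wz_l$. Substitution gives
\[
c=\sum_tG_t(W)\varphi_t,
\]
with polynomials $G_t$ determined by the coefficients. The output has \emph{level} $k$ if $G_t=0$ for every $t$ in a batch later than $k$.
\item[(R3)] \emph{Update.} An \emph{estimate of batch} $k$ is a vector $v_j\odot(c+b)$, where $j\in\mathcal V_k$ and $c$ has level $k$. The \emph{baseline} $b\in\R^N$ is any measurable function of the earlier batches whose moments of every order are bounded uniformly in $W$. Each nominal input $\bar u_t$ is $u_0$ plus a linear combination of estimates of earlier batches. The final answer $\hat u$ is $u_0$ plus a linear combination of estimates of any batches.
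\end{enumerate}
\end{definition}

The unconstrained controller of \cite{Wang} belongs to this class. Each of its measurements, including those of the initialization, is a batch. After the start-up phase it subtracts $\frac\eta\delta v_k\odot W^\tau(\varphi_k-\varphi_{k-1})$ from the input with a delay of $\tau$ steps. Running it for $T$ iterations takes $n=\tau T$ exchanges.

The class also contains accelerated and dynamic consensus, messages that mix many samples, and later refinement of old averages. It permits one-point and multi-point estimates, minibatches, momentum, and arbitrary preset schedules. Baselines may be nonlinear and are free of charge, even if computing them requires the complete history of all agents.

\section{Design of a Communication-Optimal Controller}
We now describe the controller that will match the lower bound. It separates the estimation of a gradient, which requires accurate consensus, from the compensation of curvature, which does not.

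\subsection{Two Estimators}
Let $T_\tau$ be the Chebyshev polynomial of degree $\tau$. For $\theta\in(0,1)$, set
\begin{equation}\label{eq:cheb}
\tau(\theta)=\Big\lceil\frac{\ln(2/\theta)}{g}\Big\rceil,\qquad
p_\theta(\lambda)=\frac{T_{\tau(\theta)}(\lambda/\sigma)}{T_{\tau(\theta)}(1/\sigma)} .
\end{equation}
Then $\|p_\theta(W)-J\|\le1/\cosh(\tau(\theta)g)\le\theta$. The three-term recurrence applies $p_\theta(W)$ with $\tau(\theta)$ exchanges and constant storage.

Each of the following procedures draws one fresh $v\sim\mathcal N(0,I)$. With $y_w(i)=(\Phi_i(w+\delta v)-\Phi_i(w))/\delta$, they return
\[
\Grad(w;\delta,\theta)=v\odot p_\theta(W)y_w,\qquad
\Diff(w,w';\delta,\theta)=v\odot p_\theta(W)(y_w-y_{w'}).
\]
Local gradients need not vanish at $u^*$, so $\Grad$ needs an ever smaller $\theta$ as $w$ approaches $u^*$. The local signals in $\Diff$ shrink with $\|w-w'\|$, so a fixed $\theta$ suffices there.

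\subsection{The Two-Level Update}
Fix $\gamma\in(0,\frac12]$ and define
\begin{equation}\label{eq:param}
\begin{gathered}
B=\lceil\gamma N\rceil,\quad \rho=\sqrt{\frac{N+1}{N+1+B}},\quad \xi=\frac{\gamma^2}{16},\quad r_k=LR\rho^{(1-\gamma)k},\quad \theta=\frac{\xi}{64\kappa^2\sqrt{3N}},\\
\delta_k=\frac{\xi r_k}{16\kappa L(N+2)^2},\qquad \eta=\frac{\xi^2}{32(N+1)\kappa L},\qquad M=\Big\lceil\frac4{\eta m}\ln\frac{2\kappa}\xi\Big\rceil .
\end{gathered}
\end{equation}

\begin{algorithm}[h]
\caption{Two-level linear tracking controller}\label{alg}
\begin{algorithmic}[1]
\FOR{$k=0,\dots,K-1$}
\STATE let $d_k$ be the sum of $B$ independent calls of $\Grad(u_k;\delta_k,\theta r_k/r_0)$, divided by $N+1+B$;
\STATE $w_0=u_k$;
\FOR{$\ell=0,\dots,M-1$}
\STATE $w_{\ell+1}=w_\ell-\eta\big(\Diff(w_\ell,u_k;\delta_k,\theta)+d_k\big)$;
\ENDFOR
\STATE $u_{k+1}=w_M$;
\ENDFOR
\RETURN $\hat u=u_K$
\end{algorithmic}
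\end{algorithm}

Algorithm~\ref{alg} is a linear tracking controller with one batch per call and zero baselines. Agent $i$ holds only the $i$-th entries of a constant number of vectors, together with counters and shared parameters.

The inner loop approximately solves $\nabla\Phi(u_{k+1})=\nabla\Phi(u_k)-d_k$. This is a mirror-descent step \cite{NY} with the unknown $\Phi$ as the mirror map. As a result, the gradient contracts per accurate sample almost as fast as it would for $\kappa=1$.

\section{Performance Limits and Guarantees}
\subsection{Lower Bound}
We first quantify what $n$ exchanges can achieve. Let $\omega$ be the law of $\lambda=\sigma\cos\vartheta$, where $\vartheta\in[0,2\pi)$ has the Poisson density
\[
\frac1{2\pi}\,\frac{1-e^{-2g}}{|e^{\mathrm i\vartheta}-e^{-g}|^2}.
\]
For a polynomial $q$, write $\bar q=\E_\omega q(\lambda)$.

Fix a controller. The \emph{response} of an output of level $k$ is the polynomial vector $q$ with entries
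\[
q_r(\lambda)=\sum_{t\in\mathcal T_k}G_t(\lambda)\delta_{tr},\qquad r\in\mathcal V_k .
\]
The centered responses $q-\bar q$ form a finite-dimensional space. Let $\{\psi_\nu\}$ be an orthonormal basis of it for the inner product $\E_\omega[\psi^\top\psi']$, and define
\[
\Gamma_k(\lambda)=\sum_\nu\psi_\nu(1)\psi_\nu(\lambda)^\top,\qquad C_k=\Gamma_k(1)\succeq0 .
\]
By construction, for every response $q$ of level $k$,
\begin{equation}\label{eq:kernel}
\E_\omega\Gamma_k=0,\qquad \E_\omega[\Gamma_k\Gamma_k^\top]=C_k,\qquad \E_\omega[\Gamma_kq]=q(1)-\bar q .
\end{equation}
A large eigenvalue of $C_k$ means that some combination of the samples in batch $k$ is averaged accurately. All these eigenvalues share one budget.

\begin{lemma}\label{lem:budget}
Every linear tracking controller with $n$ exchanges satisfies $\sum_k\ln\det(I+C_k)\le2gn$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:budget}.
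\end{proof}

\begin{theorem}\label{thm:lower}
Let $N\ge3$, $L\ge m>0$, $R>0$, and $\sigma\in(0,1)$. For every linear tracking controller with $n\ge0$ exchanges, there are quadratic objectives and a matrix $W$ satisfying Assumptions~\ref{as:obj} and~\ref{as:net} such that
\begin{equation}\label{eq:lower}
\E\|\hat u-u^*\|^2\ \ge\ \frac25R^2\exp\big(-2\sqrt{\beta gn}\big),
\end{equation}
where $\beta$ and $g$ are given by \eqref{eq:constants}.
\end{theorem}
\begin{proof}
The instance is given in Section~\ref{sec:instance} and analyzed in Appendix~\ref{app:lower}.
\end{proof}

The exponent has a simple interpretation. One sample reduces the mean-square error by a factor $e^{-\beta}$ at best. The $k$-th sample is thus used at error level $e^{-\beta k}$, and averaging it to that accuracy takes about $\beta k/(2g)$ exchanges. Past data cannot predict its disagreement, because the perturbation is fresh. Summing over $k\le\ln(1/\epsilon)/\beta$ gives $\ln^2(1/\epsilon)/(4\beta g)$.

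For $T$ iterations with $\tau$ scalars each, \eqref{eq:lower} reads $\frac25R^2\exp(-2\sqrt{\beta g\tau T})$. Hence no linear tracking controller has a geometric worst-case rate with fixed $\tau$. To reach error $\epsilon R^2$, with $\epsilon<\frac25$, in $T$ iterations, it needs $\tau\ge\ln^2(2/(5\epsilon))/(4\beta gT)$.

\begin{remark}\label{rem:delay}
The restriction to outputs of level $k$ in (R3) can be relaxed for symmetric two-point estimates. Suppose that the inputs of each batch come in pairs $\bar u_t\pm\sum_j\delta_{tj}v_j$, and that only the differences of paired measurements enter (R2). Allow an estimate of batch $k$ to use an output of level $k+D$ and to be applied after batch $k+D$. Then \eqref{eq:lower} holds with $(D+1)n$ in place of $n$; see Appendix~\ref{app:lower}. This covers a dynamic consensus filter whose output is correlated with a delayed perturbation.
\end{remark}

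\begin{remark}
Theorem~\ref{thm:lower} is a statement about an architecture. It does not cover agent-specific routing such as the table of \cite{Tang}, coefficients tuned to the exact $W$ or to the data, messages formed from the current perturbations, or perturbations reused across batches. Some restriction is necessary, since a spanning tree gives exact averages at a cost per sample that does not depend on $\epsilon$.
\end{remark}

\subsection{Matching Upper Bound}
The two estimators are close to their centralized counterparts.

\begin{lemma}\label{lem:probe}
Let Assumptions~\ref{as:obj} and~\ref{as:net} hold, and fix $w,w'$. Put $a_i=\nabla\Phi_i(w)$ for $\Grad$, and $a_i=\nabla\Phi_i(w)-\nabla\Phi_i(w')$ for $\Diff$. Either procedure returns $vv^\top\big(\frac1N\sum_ia_i\big)+e$, where
\[
\rms{e}\le\sqrt{3N}\,\theta\max_i\|a_i\|+L\delta(N+2)^2 .
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:probe}.
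\end{proof}

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{as:obj} and~\ref{as:net} hold, let $\gamma\in(0,\frac12]$, and let $\Lambda=\ln(1/\epsilon)\ge1$. Run Algorithm~\ref{alg} with $K=\lceil(\Lambda+2\ln\kappa)/\chi\rceil$, where $\chi=2(1-\gamma)\ln(1/\rho)$. Then $\E\|\hat u-u^*\|^2\le\epsilon R^2$. The controller takes at most $C_0N\Lambda$ measurements, and its number of exchanges satisfies
\begin{equation}\label{eq:upper}
n\le\frac{1+\gamma}{1-\gamma}\cdot\frac{\Lambda^2}{4\beta g}+C_0\Big(1+\frac1g\Big)\Lambda N\ln N ,
\end{equation}
where $C_0$ depends only on $\kappa$ and $\gamma$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

\begin{corollary}\label{cor}
Let $n^*(\epsilon)$ be the least number of exchanges with which a linear tracking controller guarantees $\E\|\hat u-u^*\|^2\le\epsilon R^2$ under Assumptions~\ref{as:obj} and~\ref{as:net}. For all fixed $N\ge3$, $\sigma\in(0,1)$, and $\kappa\ge1$,
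\[
\lim_{\epsilon\to0}\frac{n^*(\epsilon)}{\ln^2(1/\epsilon)}=\frac1{4\beta g}.
\]
The same limit holds for the least number of sampling periods if each period allows one measurement and one exchange.
\end{corollary}
\begin{proof}
Theorem~\ref{thm:lower} gives $n^*(\epsilon)\ge\ln^2(2/(5\epsilon))/(4\beta g)$ for $\epsilon<\frac25$. For the converse, divide \eqref{eq:upper} by $\Lambda^2$, let $\epsilon\to0$, and then let $\gamma\to0$. The $O(\Lambda)$ periods spent on measurements do not affect the limit.
\end{proof}

The parameters \eqref{eq:param} are chosen to settle this limit. They make $C_0$ large and are not meant as a practical tuning.

\section{A Worst-Case Network}\label{sec:instance}
The class of Definition~\ref{def:class} is invariant under translating and scaling the inputs and scaling the costs. We may therefore take $u_0=0$ and $m=R=1$.

Let $\Pi$ be a permutation matrix that swaps $\lfloor(N-1)/2\rfloor$ disjoint pairs of agents, with agent $1$ unpaired and agent $2$ paired. Let $s\in\R^N$ take the values $1$ and $-1$ on each pair and $0$ elsewhere, with $s(2)=1$. For $\lambda\in[-\sigma,\sigma]$, put
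\[
W_\lambda=(1-\sigma)J+\frac{\sigma+\lambda}2I+\frac{\sigma-\lambda}2\Pi .
\]
This matrix is symmetric and doubly stochastic, and its eigenvalues on $\one^\perp$ belong to $\{\sigma,\lambda\}$. Thus Assumption~\ref{as:net} holds. Beyond that, the proof uses only
\begin{equation}\label{eq:s}
W_\lambda s=\lambda s,\quad \one^\top s=0,\quad s(1)=0,\quad s(2)=\|s\|_\infty=1,\quad \|s\|^2\ge N/2 .
\end{equation}

The objectives do not depend on $\lambda$ or on the controller. They are
\begin{equation}\label{eq:hard}
\Phi_i(u)=\tfrac12\|u-\e_2\|^2+s(i)\,\zeta^\top u,\qquad \zeta=a\e_1+\e_2,\qquad a=\frac{\sqrt{N+1}}{\|s\|}.
\end{equation}
Here $u^*=\e_2$ and $\|\zeta\|^2\le1+2(N+1)/N<4$, so Assumption~\ref{as:obj} holds. With $S=\operatorname{diag}(s)$, we have
\begin{equation}\label{eq:S}
\tr S=0,\qquad S\e_1=0,\qquad S\zeta=\e_2,\qquad a^2\tr S^2=N+1 .
\end{equation}
The component $\e_2$ of $\zeta$ makes $u_0$ a Nash equilibrium, so estimates based on an agent's own cost vanish there on average. The component $a\e_1$ injects new disagreement into every sample.

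\begin{remark}
Dense graphs are not essential. Let $W'$ be the ring on $N\ge4$ nodes with weights $1/3$, let $\Pi$ be the reflection $i\mapsto-i$ modulo $N$, and let $\sigma=(1+2\cos(2\pi/N))/3$. The matrices $W_\lambda=((\sigma+\lambda)W'+(\sigma-\lambda)\Pi W')/(2\sigma)$ have degree at most five and satisfy Assumption~\ref{as:net}. After relabeling the agents, they satisfy \eqref{eq:s} with $s(i)$ proportional to $\sin(2\pi i/N)$. Hence \eqref{eq:lower} holds for this family as well.
\end{remark}

\section{Conclusion}
For unconstrained, smooth, strongly convex problems, linear tracking controllers need $(1+o(1))\ln^2(1/\epsilon)/(4\beta g)$ scalars per link, and this many suffice. Constant storage attains the limit, while unlimited memory, coding across samples, and additional plant measurements cannot lower it. A geometric worst-case rate at fixed bandwidth therefore requires leaving the class, for instance through routing. The corresponding limits for projected updates, for data-dependent gains, and for a known consensus matrix remain open.

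\appendices

\section{Proof of a Supporting Lemma}
For independent $v_j\sim\mathcal N(0,I)$, define $H_{jr}=v_jv_r^\top-1_{\{j=r\}}I$. These matrices have mean zero.

\begin{lemma}\label{lem:wick}
For deterministic diagonal matrices $S_1,S_2$ and vectors $x,x'$,
\[
\E\ip{S_1H_{jr}x}{S_2H_{j'r'}x'}
=1_{\{j=j',\,r=r'\}}\tr(S_1S_2)\,x^\top x'+1_{\{j=r',\,r=j'\}}\,x^\top S_1S_2x' .
\]
In particular, $\E\|H_{jj}x\|^2=(N+1)\|x\|^2$.
\end{lemma}
\begin{proof}
By Isserlis' formula, $\E[(v_j^\top S_1S_2v_{j'})(v_r^\top x)(v_{r'}^\top x')]$ is a sum over three pairings. Centering removes the pairing of $j$ with $r$ and $j'$ with $r'$. The other two give the stated terms.
\end{proof}

\section{Proof of Lemma~\ref{lem:budget}}\label{app:budget}
Let $\pi(\lambda)=\prod_k\det(I+\Gamma_k(\lambda))$. Then $\pi(1)=\prod_k\det(I+C_k)\ge1$.

\emph{Step 1: $\deg\pi\le n$.} Each row of $I+\Gamma_k(\lambda)$ is a constant row plus the transposed response of an output of level $k$. Choose one such output for each row, and set $\delta_{tr}=0$ when $t$ and $r$ belong to different batches. For each chosen output, form the row $(\sum_tG_t(\lambda)\delta_{tr})_r$, with $r$ ranging over all batches, and add the constant row in the columns $\mathcal V_k$. The resulting square matrix is block lower triangular by the definition of level. Its diagonal blocks are $I+\Gamma_k(\lambda)$, so its determinant is $\pi(\lambda)$.

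By (R2), this matrix has the form $\mathsf D+\lambda\mathsf C(I-\lambda\mathsf A)^{-1}\mathsf B$. Here $\mathsf A,\mathsf B,\mathsf C,\mathsf D$ are constant, and $\mathsf A\in\R^{n\times n}$ is strictly lower triangular, with $\mathsf A_{ll'}$ the coefficient of $Wz_{l'}$ in $z_l$. Since $\det(I-\lambda\mathsf A)=1$, the Schur complement formula gives
\[
\pi(\lambda)=\det\begin{bmatrix}I-\lambda\mathsf A&-\mathsf B\\ \lambda\mathsf C&\mathsf D\end{bmatrix}.
\]
Only the first $n$ columns depend on $\lambda$, and they are affine in it. Hence $\deg\pi\le n$.

\emph{Step 2: size of $\pi$ on $[-\sigma,\sigma]$.} By concavity of $\ln\det$ and \eqref{eq:kernel},
\[
2\,\E_\omega\ln|\pi|=\sum_k\E_\omega\ln\det\big[(I+\Gamma_k)(I+\Gamma_k)^\top\big]\le\sum_k\ln\det(I+C_k)=\ln\pi(1).
\]

\emph{Step 3: extrapolation to $\lambda=1$.} By Step 1, $f(z)=z^n\pi(\sigma(z+z^{-1})/2)$ is a polynomial. Thus $\ln|f|$ is subharmonic, and its value at $e^{-g}$ is at most its Poisson integral over the unit circle. Since $\sigma\cosh g=1$, this gives
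\[
\ln\pi(1)-gn\le\E_\omega\ln|\pi|\le\tfrac12\ln\pi(1).
\]
Therefore $\ln\pi(1)\le2gn$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
Use the objectives \eqref{eq:hard} and $W=W_\lambda$, where $\lambda\sim\omega$ is independent of the perturbations. Expectations now include $\lambda$. It suffices to prove \eqref{eq:lower} on average, since it then holds for some $\lambda$. Let $\mathcal F_k$ be generated by $\lambda$ and the perturbations of the batches before $k$. All variables below have finite moments, being polynomials in $\lambda$, the perturbations, and the baselines.

\emph{Step 1: the form of an estimate.} Fix $k$. Call a vector even or odd according to its behavior when all $v_r$, $r\in\mathcal V_k$, change sign with $\mathcal F_k$ held fixed. For $t\in\mathcal T_k$, the nominal input $\bar u_t$ is $\mathcal F_k$-measurable. The odd part of $\varphi_t=\frac12\|x_t-u^*\|^2\one+(\zeta^\top x_t)s$ is therefore
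\[
\sum_{r\in\mathcal V_k}\delta_{tr}\big[\big(v_r^\top(\bar u_t-u^*)\big)\one+(v_r^\top\zeta)s\big].
\]
Let $d=v_j\odot(c+b)$ be an estimate of batch $k$, and let $q$ be the response of $c$. The baseline and the measurements of earlier batches are $\mathcal F_k$-measurable, hence even. Using $G_t(W)\one=G_t(1)\one$, $G_t(W)s=G_t(\lambda)s$, and $S\zeta=\e_2$, we obtain
\begin{equation}\label{eq:d}
d=f_j+q_j(\lambda)\e_2+\sum_{r\in\mathcal V_k}\big(H_{jr}f_r+q_r(\lambda)SH_{jr}\zeta\big)+\text{(an odd vector)},
\end{equation}
where $f_r=\sum_{t\in\mathcal T_k}G_t(1)\delta_{tr}(\bar u_t-u^*)$ is $\mathcal F_k$-measurable.

\emph{Step 2: the test vectors.} Put $Z_1=-\e_2$. Given an $\mathcal F_k$-measurable $Z_k$, let $X_k=1+\E\|Z_k\|^2$. Let $P$ be the orthogonal projector onto the span of the eigenvectors of $C_k$ with eigenvalue larger than $X_k$. Note that $P$ is deterministic. Define
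\begin{gather*}
\Omega(\lambda)=(I-P)\Gamma_k(\lambda)-\frac N{N+1}P,\\
U=\sum_{j,r\in\mathcal V_k}P_{jr}H_{jr}Z_k,\qquad
V=a\sum_{j,r\in\mathcal V_k}\Omega_{jr}(\lambda)SH_{jr}\e_1,\qquad
Z_{k+1}=Z_k-\frac{U+V}{N+1}.
\end{gather*}
The vectors $U$ and $V$ are even and have mean zero given $\mathcal F_k$. Thus $(Z_k)$ is a martingale, and $\E[Z_k\mid\lambda]=-\e_2$.

\emph{Step 3: orthogonality.} We show by induction that $\E\ip d{Z_k}=0$ for every estimate $d$ of a batch before $k$. This is vacuous for $k=1$. Suppose it holds for $k$. Since $u_0-u^*=-\e_2$, rule (R3) gives $\E\ip{\bar u_t-u^*}{Z_k}=1$ for $t\in\mathcal T_k$. For an estimate \eqref{eq:d} of batch $k$, it follows that
\[
\E\ip{f_r}{Z_k}=q_r(1),\qquad \E\big[q_r(\lambda)\ip{\e_2}{Z_k}\big]=-\bar q_r .
\]
The odd part of $d$ is orthogonal to $Z_k$, $U$, and $V$. Apply Lemma~\ref{lem:wick} conditionally on $\mathcal F_k$, and use \eqref{eq:S} and $P=P^\top$, to get
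\begin{align*}
\E[\ip d{Z_k}\mid\mathcal F_k]&=\ip{f_j}{Z_k}+q_j(\lambda)\ip{\e_2}{Z_k},\\
\E[\ip dU\mid\mathcal F_k]&=\sum_rP_{jr}\big((N+1)\ip{f_r}{Z_k}+q_r(\lambda)\ip{\e_2}{Z_k}\big),\\
\E[\ip dV\mid\mathcal F_k]&=(N+1)\sum_r\Omega_{jr}(\lambda)q_r(\lambda).
\end{align*}
Taking expectations and using \eqref{eq:kernel} yields
\begin{align*}
\E\ip d{Z_k}&=\big[q(1)-\bar q\big]_j,\\
\E\ip dU&=\big[(N+1)Pq(1)-P\bar q\big]_j,\\
\E\ip dV&=\big[(N+1)(I-P)(q(1)-\bar q)-NP\bar q\big]_j .
\end{align*}
The last two lines add up to $N+1$ times the first. Hence $\E\ip d{Z_{k+1}}=0$. Estimates of earlier batches are $\mathcal F_k$-measurable, so they remain orthogonal to $Z_{k+1}$ by the martingale property. This completes the induction.

In particular, $\E\ip{\hat u-u^*}{Z_{K+1}}=1$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:CS}
\E\|\hat u-u^*\|^2\ge1/X_{K+1}.
\end{equation}

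\emph{Step 4: growth of the test vectors.} Lemma~\ref{lem:wick} and \eqref{eq:S} give
\[
\E\ip UV=0,\qquad \E\|U\|^2=(N+1)(X_k-1)\tr P,\qquad \E\|V\|^2=(N+1)\,\E\|\Omega\|_F^2 .
\]
By \eqref{eq:kernel}, $\E\|\Omega\|_F^2\le\tr((I-P)C_k)+\tr P$. Therefore
\begin{equation}\label{eq:rec}
X_{k+1}\le X_k+\frac{X_k\tr P+\tr((I-P)C_k)}{N+1}=X_k+\frac1{N+1}\sum_{\mu}\min\{X_k,\mu\},
\end{equation}
where $\mu$ runs over the eigenvalues of $C_k$ with multiplicity.

\emph{Step 5: solving the recursion.} List the eigenvalues of $C_1,\dots,C_K$, batch by batch, as $\mu_1,\dots,\mu_p$. Define
\[
Y_0=X_1=2,\qquad Y_i=Y_{i-1}+\frac{\min\{Y_{i-1},\mu_i\}}{N+1}.
\]
The sequence $(Y_i)$ is nondecreasing, and the right side of \eqref{eq:rec} is increasing in $X_k$. Induction over the batches thus gives $X_{K+1}\le Y_p$. Put $y_i=\ln(Y_i/2)\ge0$ and $\Delta_i=y_i-y_{i-1}\in[0,\beta]$. We claim that
\begin{equation}\label{eq:price}
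y_{i-1}\Delta_i\le\beta\ln(1+\mu_i).
\end{equation}
If $\mu_i\ge Y_{i-1}/2$, then $\ln(1+\mu_i)\ge y_{i-1}$ and the claim follows. Otherwise let $\alpha=2\mu_i/Y_{i-1}<1$. Since $\beta\ge1/(N+2)$, we have $\Delta_i\le\alpha/(2(N+1))\le\alpha\beta$. By concavity, $\ln(1+\mu_i)\ge\alpha\ln(1+Y_{i-1}/2)\ge\alpha y_{i-1}$. This proves \eqref{eq:price}.

Summing \eqref{eq:price} and applying Lemma~\ref{lem:budget}, we find
\[
y_p^2=\sum_i\big(2y_{i-1}\Delta_i+\Delta_i^2\big)\le4\beta gn+\beta y_p .
\]
Hence $y_p\le\beta+2\sqrt{\beta gn}$. Since $e^{-\beta}\ge4/5$ for $N\ge3$, inequality \eqref{eq:CS} gives
\[
\E\|\hat u-u^*\|^2\ge\tfrac12e^{-y_p}\ge\tfrac25\exp\big(-2\sqrt{\beta gn}\big).
\]
This proves the theorem. \hfill$\square$

\emph{Proof of Remark~\ref{rem:delay}.} Define $\Gamma_k$ from the responses to batch $k$ of all outputs of level $k+D$. If the matrix in Appendix~\ref{app:budget} is restricted to the batches in one residue class modulo $D+1$, it is again block triangular. Summing over the classes gives $\sum_k\ln\det(I+C_k)\le2g(D+1)n$.

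An estimate of batch $k$ now has additional terms from batches $k'\in(k,k+D]$. Each is $\mathcal F_{k'+1}$-measurable and, being built from symmetric differences, is odd in the perturbations of batch $k'$. Since $Z_{k'+1}$ is even in these perturbations, the term is orthogonal to $Z_{k'+1}$ and to all later test vectors. The estimate is applied only after batch $k+D$, so Steps 3--5 go through with the new budget. \hfill$\square$

\section{Proof of Lemma~\ref{lem:probe}}\label{app:probe}
Let $A$ have rows $a_i^\top$. By smoothness, the vector being averaged equals $Av+\varrho$ with $|\varrho(i)|\le L\delta\|v\|^2$. With $E=p_\theta(W)-J$, we have
\[
e=v\odot EAv+v\odot p_\theta(W)\varrho .
\]
For any fixed $x$, $\E[v(i)^2(x^\top v)^2]=\|x\|^2+2x(i)^2\le3\|x\|^2$. The first term thus has mean square at most $3\|EA\|_F^2\le3N\theta^2\max_i\|a_i\|^2$. Since $\|p_\theta(W)\|\le1$, the second term has norm at most $\sqrt NL\delta\|v\|^3$. Finally, $N\,\E\|v\|^6=N^2(N+2)(N+4)\le(N+2)^4$. \hfill$\square$

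\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
Since $\gamma N\le B\le N+1$, we have $\rho\ge1/\sqrt2$ and $\ln(1/\rho)\ge B/(2(N+1+B))\ge3\gamma/16$. Consequently,
\begin{equation}\label{eq:slack}
1>\rho^{1-\gamma}\ge\rho+\rho\gamma\ln(1/\rho)\ge\rho+2\xi .
\end{equation}
We show by induction that $\rms{\nabla\Phi(u_k)}\le r_k$. For $k=0$ this follows from Assumption~\ref{as:obj}. Suppose it holds for $k$. Lemma~\ref{lem:probe} is applied below conditionally on the past of each call.

\emph{Step 1: the accurate samples.} For a fixed $x$, Lemma~\ref{lem:wick} gives
\[
\E\Big\|x-\frac{\sum_{j=1}^Bv_jv_j^\top x}{N+1+B}\Big\|^2=\frac{(N+1)^2+B(N+1)}{(N+1+B)^2}\|x\|^2=\rho^2\|x\|^2 .
\]
Moreover, $\max_i\|\nabla\Phi_i(u_k)\|\le2r_0+\kappa\|\nabla\Phi(u_k)\|$, and the right side has $L^2$ norm at most $3\kappa r_0$. By Lemma~\ref{lem:probe} and \eqref{eq:param}, the error of each call of $\Grad$ has $L^2$ norm at most $3\xi r_k/(64\kappa)+\xi r_k/(16\kappa)\le\xi r_k$. Hence
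\begin{equation}\label{eq:outer}
\rms{\nabla\Phi(u_k)-d_k}\le(\rho+\xi)r_k,\qquad \rms{d_k}\le2r_k .
\end{equation}

\emph{Step 2: the inner loop.} Let $w^*$ minimize $F(w)=\Phi(w)-(\nabla\Phi(u_k)-d_k)^\top w$. Define
\[
\nu_0=\frac{2r_k}m,\qquad \nu_\infty=\frac{\xi r_k}L,\qquad \nu_\ell=\max\big\{(1-\eta m/4)^\ell\nu_0,\ \nu_\infty\big\}.
\]
We claim that $\rms{w_\ell-w^*}\le\nu_\ell$. For $\ell=0$, this follows from $\nabla F(w_0)=d_k$, strong convexity, and \eqref{eq:outer}. Suppose it holds for $\ell$, and write $x=w_\ell-w^*$ and $F'=\nabla F(w_\ell)$. By Lemma~\ref{lem:probe},
\[
w_{\ell+1}-w^*=x^+-\eta e,\qquad x^+=x-\eta F'-\eta(vv^\top-I)(F'-d_k).
\]
We have $\|F'\|^2\le L\ip{F'}x$, $\ip{F'}x\ge m\|x\|^2$, and $\eta(2N+3)L\le1$. Taking the expectation over $v$ gives
\begin{align*}
\E_v\|x^+\|^2&=\|x-\eta F'\|^2+\eta^2(N+1)\|F'-d_k\|^2\\
&\le\|x\|^2-2\eta\ip{F'}x+\eta^2(2N+3)\|F'\|^2+2\eta^2(N+1)\|d_k\|^2\\
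&\le(1-\eta m)\|x\|^2+2\eta^2(N+1)\|d_k\|^2 .
\end{align*}
The last term has expectation at most $8\eta^2(N+1)r_k^2=\eta m\nu_\infty^2/4$. Thus
\[
\rms{x^+}\le\sqrt{1-3\eta m/4}\;\nu_\ell\le(1-3\eta m/8)\nu_\ell .
\]
In this call of $\Diff$, $\max_i\|a_i\|\le L\|w_\ell-w_0\|$, whose $L^2$ norm is at most $2L\nu_0=4\kappa r_k$. Lemma~\ref{lem:probe} and \eqref{eq:param} then give $\rms e\le\xi r_k/(8\kappa)=m\nu_\infty/8$. Therefore $\rms{w_{\ell+1}-w^*}\le(1-\eta m/4)\nu_\ell\le\nu_{\ell+1}$, as claimed.

The choice of $M$ gives $\nu_M=\nu_\infty$, so $\rms{\nabla F(w_M)}\le\xi r_k$. Since $\nabla\Phi(u_{k+1})=\nabla\Phi(u_k)-d_k+\nabla F(w_M)$, inequalities \eqref{eq:slack} and \eqref{eq:outer} yield
\[
\rms{\nabla\Phi(u_{k+1})}\le(\rho+2\xi)r_k\le r_{k+1}.
\]
This completes the induction. It follows that $\E\|u_K-u^*\|^2\le r_K^2/m^2=\kappa^2R^2e^{-\chi K}\le\epsilon R^2$.

\emph{Step 3: the cost.} By \eqref{eq:cheb}, a call of $\Diff$ uses at most $1+\ln(2/\theta)/g$ exchanges. For a call of $\Grad$ in stage $k$, this bound increases by $\ln(r_0/r_k)/g=k\chi/(2g)$. Hence
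\begin{equation}\label{eq:count}
n\le\frac B\chi\cdot\frac{(\chi K)^2}{4g}+K(B+M)\Big(1+\frac{\ln(2/\theta)}g\Big).
\end{equation}
By concavity of the logarithm and $B\le1+\gamma N$,
\[
\frac\chi{1-\gamma}=\sum_{j=1}^B\ln\Big(1+\frac1{N+j}\Big)\ge B\beta\,\frac{N+1}{N+B}\ge\frac{B\beta}{1+\gamma}.
\]
Also $3\gamma/16\le\chi<1$, so $\chi K\le\Lambda+2\ln\kappa+1$. With constants depending only on $\kappa$ and $\gamma$, we thus have
\[
(\chi K)^2\le\Lambda^2+O(\Lambda),\qquad K=O(\Lambda),\qquad B+M=O(N),\qquad \ln(2/\theta)=O(\ln N).
\]
Substituting these bounds and $1/\beta\le N+2$ into \eqref{eq:count} proves \eqref{eq:upper}. The number of measurements is $K(2B+4M)=O(N\Lambda)$. \hfill$\square$

\end{document}
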